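# The Modal Logics of Eager and Lazy Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical Causality Language (StaCL) has two kinds of intervention. An *eager* one overwrites a variable, and a *lazy* one substitutes a value for the variable in the mechanisms that read it. We ask which laws of modal logic hold when "necessarily" means "after any further interventions". We consider worlds with finitely but unboundedly many variables, over a fixed domain of at least two data values. For eager interventions, alone or mixed with lazy ones, the answer is the decidable logic S4.2. For lazy interventions alone, the logic is $\Pi^0_1$-complete over every finite domain and $\Pi^0_2$-complete over every infinite domain, so it has no recursive axiomatization. Over an infinite domain, it is undecidable even if at most three variables have children, and decidable if at most two do. The lower bounds rest on a modal formula stating that no variable influences both of two outcomes.

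## 1 Introduction

Logics of causality usually describe the effect of a *named* intervention. Many questions about a system instead quantify over interventions. We may want to know whether an outcome can still be changed, or whether it can be fixed while another outcome is left open. Such questions make sense even when we do not know the variables of the system.

Kawamoto, Sato, and Suenaga [13] give a Kripke model in which worlds are changed by *eager* and *lazy* interventions. These correspond to the two graph operations of the do-calculus [19]: deleting the arrows into a variable and deleting the arrows out of it. The two give the same distribution to every variable other than the target, and their axioms in the language StaCL are almost parallel.

We ask whether the parallel survives quantification. Let $\Box A$ mean that $A$ holds after every finite sequence of interventions of a given kind. *Which modal formulas are valid, whatever the world and whatever StaCL formulas are substituted for their letters?* We show that the two kinds give very different answers.

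**Contributions.** We assume at least two data values, each named by a constant. Mechanisms are arbitrary, and each world has finitely many variables. Their number is not bounded unless we say so.

- We prove that the logic of eager interventions is S4.2, also when lazy interventions are allowed in addition (Theorem 1).
- We give a formula of the lazy modality which states that no variable influences both of two outcomes, without naming any variable (Theorem 2).
- We determine the complexity of the logic of lazy interventions. It is $\Pi^0_1$-complete over each finite domain and $\Pi^0_2$-complete over each infinite domain (Theorem 3). Different finite sizes give different logics.
- Over an infinite domain, we show that the lazy logic of worlds in which at most $n$ variables have children is decidable exactly when $n\le 2$ (Theorem 4).

**Related Work.** Halpern [9] and StaCL [13] axiomatize named interventions. Lazy interventions are close to the node splitting of Richardson and Robins [20]. To our knowledge, the modal logic of arbitrary interventions has not been studied. The form of our question, and the method of buttons and switches used for Theorem 1, come from the modal logic of forcing of Hamkins and Löwe [10]. Quantifying over updates also causes undecidability in epistemic logic [7].

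The closest results concern spatial and intermediate logics. For two data values, our lazy logic turns out to be the modal logic of chequered sets [2], whose intuitionistic counterpart is called Cheq [14]. Almeida and Knudstorp [1] and Pawlowski [18] recently proved that Medvedev's logic is undecidable. Xiao [22] derived the undecidability of Cheq from this, and proved that Cheq is not finitely axiomatizable. Given our Proposition 1, *undecidability for two data values therefore follows from [22]*. Our proof is direct and covers all domains. We know of no earlier counterpart of the results for larger finite domains, the $\Pi^0_2$-completeness, or the threshold at three variables.

Like [1], we reduce from tiling problems. Encoding a grid with three variables is a classical idea [12, 15]. The difficulty here is that the modality cannot say which variable it acts on, and Theorem 2 overcomes this. That theorem is a non-probabilistic relative of a criterion of Miklau and Suciu [16] for independence under all product distributions.

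## 2 Illustrating Example

**Example 1 (A common cause).** Let the data values be $0$ and $1$. Consider three treatments $x_1,x_2,x_3$, each generated by the constant $0$, and two outcomes $y,z$. Table 1 shows two worlds. Only in $w_2$ do the outcomes have a common cause.

*Table 1. The mechanisms in Example 1.*

| World | $y$ | $z$ |
|---|---|---|
| $w_1$ | $x_1$ | $x_2$ |
| $w_2$ | $x_1\oplus x_3$ | $x_2\oplus x_3$ |

Under eager interventions, no modal formula in the atoms $y=1$ and $z=1$ distinguishes these worlds. To see this, relate a world reachable from $w_1$ to one reachable from $w_2$ when the same outcomes have been overwritten and the outcomes have the same values. Any move on one side can be matched on the other by overwriting the same outcomes and adjusting $x_1,x_2$. So this relation is a bisimulation.

A lazy intervention on $x_1$ removes $x_1$ from the mechanisms, so a second one on $x_1$ does nothing. Intervene lazily on $x_1$ and $x_2$ in $w_2$. Both outcomes can still be changed, through $x_3$, but settling one of them now settles the other. This cannot happen in $w_1$.

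**Overview of the Approach.** We show that this test detects common influences in every world (Section 5). A formula can therefore require that some unknown groups of variables be disjoint. We use three such groups as registers holding coordinates in a grid (Section 6). A fourth register turns the finiteness of the set of variables into a finiteness condition on the grid, which yields $\Pi^0_2$-hardness. The proofs are in the Appendix.

## 3 Kripke Model for Arbitrary Interventions

**Worlds.** We recall what we need from [13]. Fix a set $\mathcal O$ of data values with $0,1\in\mathcal O$. We identify each value with a deterministic constant naming it.

A *data generator* $g$ assigns a term $g(x)$ to each of finitely many variables $x$. The term is a constant, or a function symbol applied to constants and variables of $g$. There is an arrow from $x$ to $y$ if $x$ occurs in $g(y)$, and the arrows form no cycle. We call $x$ a *parent variable* if some arrow leaves it. Deterministic symbols may occur repeatedly.

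A *world* consists of a data generator and an interpretation. The latter reads constants as distributions on $\mathcal O$ and function symbols as arbitrary, possibly randomized, functions. Whereas [13] fixes one finite set of variables, we range over all finite sets.

**Formulas.** We use few features of StaCL. Its formulas are evaluated at worlds and are closed under Boolean connectives. An equation $u=u'$ says that two terms have the same distribution. *Causal predicates*, such as $\mathit{nanc}(x,y)$ for "$x$ is not an ancestor of $y$", are evaluated on the arrows between variables.

**Eager/Lazy Interventions.** Let $c\in\mathcal O$. The eagerly intervened world $w\lceil c/x\rceil$ is obtained by replacing $g(x)$ with $c$. The lazily intervened world $w\lfloor c/x\rfloor$ is obtained by keeping $g(x)$ and substituting $c$ for $x$ in every other term, as in [13, Section 4 and Fig. 3].

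The appendix of [13] also simulates a lazy intervention by an eager one on a copy of $x$. That simulation agrees with substitution as long as no variable is targeted twice. We always use substitution.

**Logics of Interventions.** *Modal formulas* are built from letters by Boolean connectives and $\Box$, with $\Diamond=\neg\Box\neg$. An *instance* at a world $w$ assigns to each letter a StaCL formula over the variables of $w$. We read $\Box$ as "after every finite, possibly empty, sequence of interventions".

Let $\mathsf{Eager}_{\mathcal O}$, $\mathsf{Lazy}_{\mathcal O}$, and $\mathsf{Mixed}_{\mathcal O}$ be the sets of modal formulas true at every world under every instance, when the interventions are eager, lazy, or of either kind, respectively. Define $\mathsf{Lazy}^n_{\mathcal O}$ in the same way, using only worlds with at most $n$ parent variables.

**Frames of Partial Assignments.** Let $P_n(\mathcal O)$ be the set of partial functions from $\{1,\dots,n\}$ to $\mathcal O$, ordered by inclusion. We call its elements *points*, and the total ones *complete*. A *completion* of $s$ is a complete point extending $s$. A coordinate outside the domain of $s$ is *free* in $s$.

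**Proposition 1 (Frames for lazy interventions).** *A modal formula is in $\mathsf{Lazy}^n_{\mathcal O}$ iff it is valid on the Kripke frame $P_n(\mathcal O)$. Hence it is in $\mathsf{Lazy}_{\mathcal O}$ iff it is valid on $P_n(\mathcal O)$ for all $n$.*

## 4 The Logic of Eager Interventions

The logic S4.2 extends S4 by $\Diamond\Box p\to\Box\Diamond p$. It is the logic of the finite rooted preorders with a greatest cluster. Its extension Grz.2 is the logic of the finite rooted partial orders with a greatest element. Both are decidable [5].

**Theorem 1 (Eager and mixed interventions).** *If $|\mathcal O|\ge2$, then $\mathsf{Eager}_{\mathcal O}=\mathsf{Mixed}_{\mathcal O}=\mathrm{S4.2}$.*

At the level of diagrams, the two kinds of intervention have the same logic.

**Proposition 2 (Causal predicates only).** *If instances may use only formulas whose atoms are causal predicates, then the eager, lazy, and mixed modalities all have the logic Grz.2.*

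The differences below thus depend on the values that lazy interventions commit to.

## 5 Expressing the Absence of Common Causes

From now on, $\Box$ is the lazy modality, and we work on $P_n(\mathcal O)$ with a valuation of the letters.

**Outcome Formulas.** For a Boolean combination $\beta$ of letters, put
$$[\beta]:=\Box\Diamond\beta,\qquad ?\beta:=[\beta]\vee[\neg\beta],\qquad A\Rightarrow B:=\Box(A\to B).$$
The notation $?\beta$ is borrowed from inquisitive logic [6]. Every point has a completion, and a complete point has no proper extension. Thus $[\beta]$ holds at $s$ iff $\beta$ holds at every completion of $s$. We say that $\beta$ is *settled* at $s$ if $?\beta$ holds there.

An *outcome formula* is built from formulas $[\beta]$ by $\wedge$, $\vee$, and $\Rightarrow$. Its truth is preserved when a point is extended, and depends only on the valuation at complete points.

**Influence.** Let $\mathrm{Inf}_s(p)$ be the set of coordinates $i$ such that two completions of $s$ differ only at $i$ and disagree on $p$. We can pass between any two completions by changing one coordinate at a time. So the truth of $p$ at a completion of $s$ depends only on the coordinates in $\mathrm{Inf}_s(p)$. In particular, $p$ is settled at $s$ iff this set is empty.

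Define
$$\mathrm{Sep}(p,q):=\bigwedge_{\ell\in\{p,\neg p\}}\Big(\big([\ell]\Rightarrow\ ?q\big)\Rightarrow(?p\ \vee\ ?q)\Big).$$
This says that whenever $p$ and $q$ are both unsettled, $p$ can be settled either way while $q$ stays unsettled.

**Theorem 2 (No common influence).** *For every $\mathcal O$, finite $n$, valuation, and $s\in P_n(\mathcal O)$,*
$$s\models\mathrm{Sep}(p,q)\quad\text{iff}\quad\mathrm{Inf}_s(p)\cap\mathrm{Inf}_s(q)=\emptyset .$$

In a deterministic world with binary values, a variable influences $y=1$ exactly when the mechanism of $y$ really depends on that argument. There, $\mathrm{Sep}(y=1,z=1)$ says that $y$ and $z$ have no common direct cause. By Example 1, no formula of the eager modality in these two atoms says this.

## 6 The Logic of Lazy Interventions

**Theorem 3 (Lazy interventions).** *Let $|\mathcal O|\ge2$.*

1. *If $\mathcal O$ is finite, then $\mathsf{Lazy}_{\mathcal O}$ is $\Pi^0_1$-complete.*
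2. *If $\mathcal O$ is infinite, then $\mathsf{Lazy}_{\mathcal O}$ is $\Pi^0_2$-complete.*

*Both lower bounds hold for outcome formulas of modal depth at most six. In neither case is the logic recursively axiomatizable.*

**Theorem 4 (Few parent variables).** *Let $\mathcal O$ be infinite. Then $\mathsf{Lazy}^n_{\mathcal O}$ is decidable for $n\le2$ and $\Sigma^0_1$-complete for each $n\ge3$.*

Write $\mathsf{Lazy}_k$ for the logic over $k$ data values.

**Proposition 3 (Dependence on the domain).** *All infinite domains give the same logic $\mathsf{Lazy}_\omega$, and*
$$\mathsf{Lazy}_2\supsetneq\mathsf{Lazy}_3\supsetneq\cdots\supsetneq\bigcap_{2\le k<\omega}\mathsf{Lazy}_k\supsetneq\mathsf{Lazy}_\omega .$$
*Every set of formulas between $\mathsf{Lazy}_\omega$ and $\mathsf{Lazy}_2$ is undecidable.*

The lower bounds need neither probabilities nor complicated instances.

**Corollary 1 (StaCL with a lazy box).** *Read each letter $p$ as the atom $y_p=1$, for distinct variables $y_p$. The set of modal formulas true under the lazy modality in all worlds defining their atoms is $\Pi^0_1$-hard for finite $\mathcal O$ and $\Pi^0_2$-hard for infinite $\mathcal O$. The same holds for deterministic worlds.*

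Hence, if the number of variables is unbounded, StaCL extended by this modality has no sound and complete effective deductive system. The results also transfer to intermediate logics, where the case $|\mathcal O|=2$ is Cheq.

**Corollary 2 (Intermediate logics).** *Let $|\mathcal O|\ge2$. The set of intuitionistic formulas valid on all $P_n(\mathcal O)$ is $\Pi^0_1$-complete for finite $\mathcal O$ and $\Pi^0_2$-complete for infinite $\mathcal O$.*

We now present the formulas used in the reductions.

**Registers.** For each register $j$, take letters $h_j,\mathit{zero}_j,\mathit{one}_j$, and put
$$\mathit{used}_j:=[\neg\mathit{zero}_j]\vee[\neg\mathit{one}_j],\qquad \mathrm{Dep}(I,p):=\Big(\bigwedge_{j\in I}?h_j\Big)\Rightarrow\ ?p .$$
In the intended models, a register is a block of coordinates. The formula $?h_j$ says that the whole block has been assigned, and $\mathit{used}_j$ says that some of it has. For a set $J$ of registers, $\mathrm{Reg}_J$ is the conjunction of:

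- **(R1)** $\mathrm{Sep}(h_i,h_j)$ for $i<j$ in $J$;
- **(R2)** $\mathrm{Dep}(\{j\},\mathit{zero}_j)$ and $\mathrm{Dep}(\{j\},\mathit{one}_j)$ for $j\in J$.

**Grids.** A *tile system* $\mathcal T=(T,H,V)$ consists of a finite set $T$ and relations $H,V\subseteq T^2$. A *tiling* is a map $\tau:\mathbb N^2\to T$ such that, for all $m,m'$,
$$(\tau(m,m'),\tau(m+1,m'))\in H,\qquad(\tau(m,m'),\tau(m,m'+1))\in V .$$
It is *periodic* if it factors through $(\mathbb Z/N)^2$ for some $N\ge1$.

Registers 1 and 2 will hold a column and a row, and register 3 will hold a temporary copy. Take letters $p^{ij}_\theta$ for $\theta\in T$ and $ij\in\{12,32,13\}$, and letters $\mathit{nx}_i,\mathit{eq}_i$ for $i\in\{1,2\}$. Let $\mathrm{Grid}_{\mathcal T}$ be the conjunction, over all these indices, of:

- **(G1)** $\mathrm{Dep}(\{i,j\},p^{ij}_\theta)$, $\ \mathrm{Dep}(\{i,3\},\mathit{nx}_i)$, and $\mathrm{Dep}(\{i,3\},\mathit{eq}_i)$;
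- **(G2)** $[\,p^{ij}_\theta$ holds for exactly one $\theta\,]$;
- **(G3)** $[\neg\mathit{nx}_i]\Rightarrow\mathit{used}_3$ and $[\neg\mathit{eq}_i]\Rightarrow\mathit{used}_i$;
- **(G4)** $\big[\mathit{nx}_1\to\bigvee_{(\theta,\theta')\in H}(p^{12}_\theta\wedge p^{32}_{\theta'})\big]$ and $\big[\mathit{eq}_1\to(p^{12}_\theta\leftrightarrow p^{32}_\theta)\big]$;
- **(G5)** $\big[\mathit{nx}_2\to\bigvee_{(\theta,\theta')\in V}(p^{12}_\theta\wedge p^{13}_{\theta'})\big]$ and $\big[\mathit{eq}_2\to(p^{12}_\theta\leftrightarrow p^{13}_\theta)\big]$.

Put
$$A_{\mathcal T}:=\big(\mathrm{Reg}_{\{1,2,3\}}\wedge\mathrm{Grid}_{\mathcal T}\big)\Rightarrow(\mathit{used}_1\vee\mathit{used}_2\vee\mathit{used}_3).$$

**Proposition 4 (Tilings).**

1. *If $A_{\mathcal T}\notin\mathsf{Lazy}_{\mathcal O}$, then $\mathcal T$ has a tiling. If $\mathcal O$ is moreover finite, it has a periodic tiling.*
2. *If $\mathcal T$ has a periodic tiling, then $A_{\mathcal T}\notin\mathsf{Lazy}_{\mathcal O}$.*
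3. *If $\mathcal T$ has a tiling and $\mathcal O$ is infinite, then $A_{\mathcal T}\notin\mathsf{Lazy}^3_{\mathcal O}$.*

**Finiteness.** Let $M$ be a deterministic Turing machine. A standard construction, given in Appendix E, yields a tile system $\mathcal T$, a tile $\theta_0$, and sets $\mathit{Mk},\mathit{Off}\subseteq T$ with the following properties. The tilings with $\tau(0,0)=\theta_0$ correspond to the non-halting runs of $M$ on inputs $1^e$, where $1\le e\le\omega$. In the tiling for $1^e$,
$$\tau(m,m')\in\mathit{Off}\iff m\ne m',\qquad \tau(m,m')\in\mathit{Mk}\iff 1\le m=m'\le e. \tag{1}$$

We exclude the infinite input by making each position in $\mathit{Mk}$ claim a coordinate of its own in a fourth register. In formulas, $\mathit{Mk}$ stands for $\bigvee_{\theta\in\mathit{Mk}}p^{12}_\theta$, and similarly for $\mathit{Off}$. With new letters $q_1,q_2$, let $\mathrm{Fin}$ be the conjunction of:

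- **(F1)** $\mathrm{Dep}(\{1,4\},q_1)$ and $\mathrm{Dep}(\{2,4\},q_2)$;
- **(F2)** $[\mathit{Mk}\to(q_1\leftrightarrow q_2)]$;
- **(F3)** $([\mathit{Mk}]\ \wedge\ ?q_1)\Rightarrow\mathit{used}_4$;
- **(F4)** $(?h_1\ \wedge\ ?h_2\wedge[\mathit{Off}])\Rightarrow\mathrm{Sep}(q_1,q_2)$.

Put
$$A_M:=\big(\mathrm{Reg}_{\{1,2,3,4\}}\wedge\mathrm{Grid}_{\mathcal T}\wedge\mathrm{Fin}\big)\Rightarrow\Big([\neg p^{12}_{\theta_0}]\vee\bigvee_{j=1}^4\mathit{used}_j\Big).$$

**Proposition 5 (Totality).** *Let $\mathcal O$ be infinite. Then $A_M\in\mathsf{Lazy}_{\mathcal O}$ iff $M$ halts on $1^e$ for every finite $e\ge1$.*

## 7 Conclusion

Eager and lazy interventions have similar laws when they are named, but not when they are quantified over. With at least two data values and no bound on the number of variables, the eager modality has the logic S4.2, and the lazy one has no recursive axiomatization. We have not determined how few letters suffice for undecidability, nor the exact complexity of the lazy logic with two parent variables.

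## References

1. Almeida, R.N., Knudstorp, S.B.: Medvedev logic is undecidable. arXiv:2609.13359 (2026)
2. van Benthem, J., Bezhanishvili, G., Gehrke, M.: Euclidean hierarchy in modal logic. Studia Logica **75** (2003)
3. Berger, R.: The undecidability of the domino problem. Mem. Amer. Math. Soc. **66** (1966)
4. Börger, E., Grädel, E., Gurevich, Y.: The Classical Decision Problem. Springer (1997)
5. Chagrov, A., Zakharyaschev, M.: Modal Logic. Oxford University Press (1997)
6. Ciardelli, I., Roelofsen, F.: Inquisitive logic. J. Philos. Log. **40** (2011)
7. French, T., van Ditmarsch, H.: Undecidability for arbitrary public announcement logic. In: Advances in Modal Logic 7 (2008)
8. Gurevich, Y., Koryakov, I.: Remarks on Berger's paper on the domino problem. Siberian Math. J. **13** (1972)
9. Halpern, J.Y.: Axiomatizing causal reasoning. J. Artif. Intell. Res. **12** (2000)
10. Hamkins, J.D., Löwe, B.: The modal logic of forcing. Trans. Amer. Math. Soc. **360** (2008)
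11. Jeandel, E.: The periodic domino problem revisited. Theor. Comput. Sci. **411** (2010)
12. Kahr, A.S., Moore, E.F., Wang, H.: Entscheidungsproblem reduced to the ∀∃∀ case. Proc. Natl. Acad. Sci. USA **48** (1962)
13. Kawamoto, Y., Sato, T., Suenaga, K.: Formalizing statistical causality via modal logic. In: Proc. JELIA'23 (2023). arXiv:2210.16751
14. Litak, T.: Some notes on the superintuitionistic logic of chequered subsets of $\mathbb R^\infty$. Bull. Sect. Logic **33** (2004)
15. Maddux, R.: The equational theory of $CA_3$ is undecidable. J. Symb. Log. **45** (1980)
16. Miklau, G., Suciu, D.: A formal analysis of information disclosure in data exchange. J. Comput. Syst. Sci. **73** (2007)
17. Mortimer, M.: On languages with two variables. Z. Math. Logik Grundlagen Math. **21** (1975)
18. Pawlowski, P.: Medvedev logic is not decidable. It is $\Pi^0_1$-complete. Who would have guessed? arXiv:2609.11576 (2026)
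19. Pearl, J.: Causal diagrams for empirical research. Biometrika **82** (1995)
20. Richardson, T.S., Robins, J.M.: Single world intervention graphs (SWIGs). Working Paper 128, CSSS, University of Washington (2013)
21. Soare, R.I.: Recursively Enumerable Sets and Degrees. Springer (1987)
22. Xiao, H.: Non-finite axiomatizability and undecidability of Cheq. arXiv:2609.39577 (2026)

## Appendix

The proofs are arranged as follows.

- Appendix A relates worlds to the frames $P_n(\mathcal O)$.
- Appendix B treats eager interventions and causal predicates.
- Appendix C proves Theorem 2.
- Appendices D and E verify the two reductions.
- Appendix F proves the remaining results of Section 6.

A *bounded morphism* between frames is a map $\pi$ that sends the successors of each point $s$ onto the successors of $\pi(s)$. If a valuation is pulled back along $\pi$, then $s$ and $\pi(s)$ satisfy the same modal formulas [5].

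### A Details on Worlds and Frames

*Proof of Proposition 1.* Let $w$ have parent variables $x_1,\dots,x_m$, with $m\le n$. For $s\in P_n(\mathcal O)$, obtain $w\lfloor s\rfloor$ by substituting $s(i)$ for $x_i$, for all $i\le m$ in the domain of $s$.

If $s\subseteq t$, then $w\lfloor t\rfloor$ results from $w\lfloor s\rfloor$ by lazy interventions. Conversely, apply $\lfloor c/x\rfloor$ to $w\lfloor s\rfloor$. If $x=x_i$ with $i$ free in $s$, the result is $w\lfloor s\cup\{i\mapsto c\}\rfloor$. Otherwise $x$ occurs in no term, and nothing changes. Hence $s\mapsto w\lfloor s\rfloor$ is a bounded morphism sending $\emptyset$ to $w$. Every formula valid on $P_n(\mathcal O)$ therefore holds at $w$ under every instance.

For the converse, fix a valuation on $P_n(\mathcal O)$. Define $w$ by $g(x_i)=d_i$ and $g(y_i)=f_i(x_i)$ for $i\le n$. Here each $d_i$ is a fair coin on $\{0,1\}$, and each $f_i$ is the identity. In $w\lfloor s\rfloor$, the variable $y_i$ is a fair coin if $i$ is free in $s$, and has the value $s(i)$ otherwise. So the equation $y_i=d_i$ holds iff $i$ is free in $s$.

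For a letter $p$ of the formula in question and $D\subseteq\{1,\dots,n\}$, take a new function symbol $f_{p,D}$. Let it map $v\in\mathcal O^n$ to $1$ if $p$ holds at $v|_D$, and to $0$ otherwise. Instantiate $p$ by
$$\bigvee_D\Big(\bigwedge_{i\in D}y_i\ne d_i\ \wedge\bigwedge_{i\notin D}y_i=d_i\ \wedge\ f_{p,D}(y_1,\dots,y_n)=1\Big).$$
This holds at $w\lfloor s\rfloor$ iff $p$ holds at $s$. A modal formula that fails at $s$ therefore fails at $w\lfloor s\rfloor$, which has at most $n$ parent variables. ∎

### B Proofs for Eager Interventions

Let $\mathcal C$ be a finite partial order with least element $\bot$ and greatest element $\top$. For $X\subseteq\mathcal C$, let $\kappa(X)$ be the largest element of $X\cup\{\bot\}$ if $X$ is a chain, and $\top$ otherwise. Then $\kappa$ is monotone, $\kappa(\emptyset)=\bot$, and
$$\kappa(X)\le K\quad\text{implies}\quad\kappa(X\cup\{K\})=K. \tag{2}$$

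*Proof of Theorem 1.* Both accessibility relations are reflexive and transitive. From all worlds reachable from $w$, eagerly setting every variable to $0$ leads to one and the same world. So S4.2 is sound.

For completeness, let $F$ be a finite rooted preorder with a greatest cluster, and let $\mathcal C$ be its partial order of clusters. Choose $r$ and surjections $\rho_K:\{0,1\}^r\to K$ for $K\in\mathcal C$. Let $w$ have variables $b_K$ for $K\in\mathcal C$ and $z_1,\dots,z_r$, each generated by its own fair coin. There are no parent variables, so lazy interventions do nothing.

For $w'$ reachable from $w$, let $X(w')$ be the set of $K$ such that $b_K$ is no longer a fair coin. Let $\zeta(w')\in\{0,1\}^r$ record which of the equations $z_j=1$ hold. Put
$$\pi(w')=\rho_{\kappa(X(w'))}(\zeta(w')).$$
Interventions only enlarge $X$, so $\pi$ is monotone. Suppose that $\pi(w')\le u$ with $u\in K$. Intervene on $b_K$, and set the $z_j$ to a tuple in $\rho_K^{-1}(u)$. By (2), the resulting world is mapped to $u$.

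Thus $\pi$ is a bounded morphism. It is onto, because $\pi(w)$ is in the root cluster. Each fibre of $\pi$ is defined by a Boolean combination of equations, so every valuation on $F$ pulls back to an instance. A formula outside S4.2 fails on some such $F$, and hence at some world. ∎

*Proof of Proposition 2.* The truth of the permitted instances depends only on the arrows between variables. After a sequence of interventions on $w$, these arrows are determined by the set of pairs (variable, kind of intervention) used in the sequence. Relating this set to the resulting world gives a bisimulation with a finite Boolean lattice. That frame validates Grz.2, which proves soundness.

Conversely, given $\mathcal C$ as above, take a world whose diagram consists of disjoint arrows $x_K\to y_K$ for $K\in\mathcal C$. Let $X(w')$ be the set of $K$ for which $\mathit{nanc}(x_K,y_K)$ holds at $w'$. No intervention removes an element from this set. Any single $K$ can be added, eagerly at $y_K$ or lazily at $x_K$. By (2), $w'\mapsto\kappa(X(w'))$ is a bounded morphism onto $\mathcal C$ for each of the three modalities. Its fibres are definable by causal predicates, so completeness follows as before. ∎

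### C Proof of the Criterion for Common Influence

*Proof of Theorem 2.* Suppose first that the two influence sets are disjoint. Let $p$ and $q$ be unsettled at $t\supseteq s$, and let $\ell\in\{p,\neg p\}$. Choose a completion $v$ of $t$ satisfying $\ell$, and extend $t$ by the values of $v$ on $\mathrm{Inf}_s(p)$. The resulting point satisfies $[\ell]$. No new coordinate of $\mathrm{Inf}_s(q)$ has been assigned, so $q$ is still unsettled. Hence $s\models\mathrm{Sep}(p,q)$.

We prove the converse by induction on the number of coordinates free in $s$. Below, "free" always means free in $s$. Suppose that $s\models\mathrm{Sep}(p,q)$ and, for a contradiction, that $i\in\mathrm{Inf}_s(p)\cap\mathrm{Inf}_s(q)$.

A *line in direction $j$* is an extension of $s$ that assigns every coordinate except $j$. It is a *$p$-line* if $p$ is unsettled there, and similarly for $q$. By assumption, there are a $p$-line and a $q$-line in direction $i$.

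No line is both a $p$-line and a $q$-line. Indeed, on such a line $p$ could be settled only by passing to a complete point, which settles $q$ as well. In particular, $s$ itself is not a line, so at least two coordinates are free.

The formula $\mathrm{Sep}(p,q)$ holds at every $s\cup\{l\mapsto c\}$ with $l$ free. The induction hypothesis at these points gives:

> $(*)$ A $p$-line and a $q$-line in the same direction $j$ disagree at every free coordinate $l\ne j$.

*Step 1. Let $\lambda$ be a $q$-line and $\lambda'$ a $p$-line, both in direction $j$. For each free $l\ne j$, there is a $q$-line in direction $l$ that agrees with $\lambda$ outside $\{j,l\}$.*

Obtain $\lambda''$ from $\lambda$ by changing the value at $l$ to $\lambda'(l)$. By $(*)$, $q$ is settled at $\lambda''$. Since $q$ is unsettled at $\lambda$, there is a value $c$ such that $\lambda\cup\{j\mapsto c\}$ and $\lambda''\cup\{j\mapsto c\}$ disagree on $q$. These complete points differ only at $l$, and the line through them is the required one.

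Step 1 uses only $(*)$, so it also holds with $p$ and $q$ exchanged. Taking $j=i$, we find a $p$-line and a $q$-line in every free direction. Therefore Step 1 applies to every $q$-line $\lambda$.

*Step 2. The letter $p$ has the same truth value on all $q$-lines.*

We know that $p$ is settled on each $q$-line. Let $\lambda$ and $\mu$ be $q$-lines in different directions $j$ and $l$. The complete points
$$v=\lambda\cup\{j\mapsto\mu(j)\},\qquad v'=\mu\cup\{l\mapsto\lambda(l)\}$$
agree at $j$ and $l$. Pass from $v$ to $v'$ by changing, one at a time, the coordinates where they differ.

Each step takes place on a line $\nu$ in a free direction $k\notin\{j,l\}$, with $\nu(l)=\lambda(l)$. By Step 1, some $q$-line in direction $k$ also has the value $\lambda(l)$ at $l$. By $(*)$, $\nu$ is not a $p$-line. So no step changes $p$, and $p$ has the same value on $\lambda$ and $\mu$. Two $q$-lines in the same direction can be compared through a $q$-line in another direction. This proves Step 2.

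Finally, $p$ and $q$ are both unsettled at $s$. So $\mathrm{Sep}(p,q)$ gives one extension satisfying $[p]$ and another satisfying $[\neg p]$, with $q$ unsettled at both. Each of them extends to a $q$-line. This contradicts Step 2. ∎

### D Correctness of the Grid Formulas

**Lemma 1 (Registers).** *Suppose that $s\models\mathrm{Reg}_J$ and that no $\mathit{used}_j$ with $j\in J$ holds at $s$. Put $B_j=\mathrm{Inf}_s(h_j)$.*

1. *The sets $B_j$ are pairwise disjoint.*
2. *If $I\subseteq J$ and $s\models\mathrm{Dep}(I,p)$, then the truth of $p$ at a completion of $s$ depends only on the coordinates in $\bigcup_{j\in I}B_j$.*
3. *If $t\supseteq s$ assigns no coordinate of $B_j$, then $\mathit{used}_j$ fails at $t$.*

*Proof.* Claim 1 follows from (R1) and Theorem 2. For Claim 2, assigning all of $\bigcup_{j\in I}B_j$ settles each $h_j$ with $j\in I$, and hence settles $p$.

For Claim 3, some completion of $s$ satisfies $\mathit{zero}_j$, because $\mathit{used}_j$ fails at $s$. Some completion of $t$ agrees with it on $B_j$, and satisfies $\mathit{zero}_j$ by (R2) and Claim 2. The same argument applies to $\mathit{one}_j$. ∎

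**Lemma 2 (Decoding).** *Suppose in addition that $\{1,2,3\}\subseteq J$ and $s\models\mathrm{Grid}_{\mathcal T}$. Put $D_j=\mathcal O^{B_j}$. For $a\in D_1$ and $b\in D_2$, there is a unique tile $\theta=\theta^{12}(a,b)$ with $s\cup a\cup b\models[p^{12}_\theta]$. There are maps $\sigma_i:D_i\to D_i$, for $i=1,2$, such that*
$$\tau(m,m')=\theta^{12}\big(\sigma_1^m(a),\sigma_2^{m'}(b)\big)$$
*is a tiling for all $a\in D_1$ and $b\in D_2$.*

*Proof.* By (G1), (G2), and Lemma 1, the letters $p^{ij}_\theta$ define maps $\theta^{ij}:D_i\times D_j\to T$. Likewise, $\mathit{nx}_i$ and $\mathit{eq}_i$ define relations between $D_i$ and $D_3$.

Let $a\in D_1$. By Lemma 1, $\mathit{used}_3$ fails at $s\cup a$. So (G3) gives $c\in D_3$ with $\mathit{nx}_1(a,c)$. Similarly, $\mathit{used}_1$ fails at $s\cup c$, so there is $a'\in D_1$ with $\mathit{eq}_1(a',c)$. Put $\sigma_1(a)=a'$.

Let $b\in D_2$ be arbitrary. Since the blocks are disjoint, both $s\cup a\cup b\cup c$ and $s\cup a'\cup b\cup c$ are points. Applying (G4) at their completions gives
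$$\big(\theta^{12}(a,b),\theta^{32}(c,b)\big)\in H,\qquad\theta^{32}(c,b)=\theta^{12}(a',b).$$
Thus $(\theta^{12}(a,b),\theta^{12}(\sigma_1(a),b))\in H$ for all $a,b$. The same argument with $\mathit{nx}_2$, $\mathit{eq}_2$, and (G5) gives $\sigma_2$ with $(\theta^{12}(a,b),\theta^{12}(a,\sigma_2(b)))\in V$ for all $a,b$. ∎

*Proof of Proposition 4.* Suppose that $A_{\mathcal T}\notin\mathsf{Lazy}_{\mathcal O}$. By Proposition 1, some point of some $P_n(\mathcal O)$, under some valuation, satisfies the hypotheses of Lemma 2. This gives a tiling. If $\mathcal O$ is finite, so are $D_1$ and $D_2$. Choosing $a$ and $b$ on cycles of $\sigma_1$ and $\sigma_2$ then gives a periodic tiling. This proves Claim 1.

For Claims 2 and 3, regard the tiling as a map $\tau:Z^2\to T$, where $Z=\mathbb Z/N$ or $Z=\mathbb N$, respectively. Choose $r\ge1$ and a surjection $\mathrm{val}:\mathcal O^r\to Z$. In Claim 3, take $r=1$.

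Split $3r$ coordinates into three blocks of size $r$. For a complete point with blocks $v_1,v_2,v_3$, put $m_j=\mathrm{val}(v_j)$, and interpret the letters as in Table 2. Their values at other points are irrelevant.

*Table 2. The intended valuation.*

| Letter | True iff |
|---|---|
| $h_j$ | $v_j$ has an odd number of entries $0$ |
| $\mathit{zero}_j$ | all entries of $v_j$ are $0$ |
| $\mathit{one}_j$ | all entries of $v_j$ are $1$ |
| $p^{ij}_\theta$ | $\tau(m_i,m_j)=\theta$ |
| $\mathit{nx}_i$ | $m_3=m_i+1$ |
| $\mathit{eq}_i$ | $m_3=m_i$ |

Switching one coordinate of block $j$ between $0$ and $1$ changes $h_j$. So $?h_j$ holds at a point iff all of block $j$ is assigned. Any assigned value rules out $\mathit{zero}_j$ or $\mathit{one}_j$. So $\mathit{used}_j$ holds iff some coordinate of block $j$ is assigned.

At the empty point, (R1) holds by Theorem 2, and (R2) and (G1) hold by the description of $?h_j$. For (G3), an unused block can be given any value in $Z$ after the other blocks are completed. The formulas (G2), (G4), and (G5) hold because $\tau$ is a tiling. No $\mathit{used}_j$ holds at the empty point. Thus $A_{\mathcal T}$ fails on $P_{3r}(\mathcal O)$, and Proposition 1 applies. ∎

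### E Correctness of the Finiteness Formulas

**The Tile System.** Let $M$ have one tape, with cells $0,1,2,\dots$. It starts in a non-halting state at cell $0$, which holds an end marker, and never moves left from that cell. The input $1^e$ starts at cell $1$ and is followed by blanks if $e$ is finite.

A *content* is a tape symbol, a tape symbol paired with a non-halting state, or a dummy symbol $\#$ for position $-1$. A tile records a window of three contents, a sign in $\{<,=,>\}$, and two bits called *bottom* and *marked*. A bottom tile is marked iff its middle content is $1$. Neighbouring tiles must satisfy the following conditions.

- *Horizontally,* the windows overlap in two contents and the bottom bits agree. In a bottom row, the pair of right contents is $(1,1)$, $(1,\text{blank})$, or $(\text{blank},\text{blank})$. The pair of signs is $(<,<)$, $(<,=)$, $(=,>)$, or $(>,>)$.
- *Vertically,* the upper middle content results from the lower window by one step of $M$. A left content $\#$ is copied upwards. The upper tile is not bottom, and the marked bits agree. The pair of signs is $(>,>)$, $(>,=)$, $(=,<)$, or $(<,<)$.

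The tile $\theta_0$ is the unmarked bottom tile with sign $=$ whose window consists of $\#$, the end marker with the initial state, and $1$. Let $\mathit{Off}$ be the set of tiles with sign $<$ or $>$, and $\mathit{Mk}$ the set of marked tiles with sign $=$.

Suppose that $\tau(0,0)=\theta_0$. Then row $0$ is the initial configuration on some $1^e$ with $1\le e\le\omega$, and the later rows are the later configurations. Such a tiling exists iff this run never halts. Its marked columns are those with $1\le m\le e$.

If $(m,m)$ has sign $=$, then all positions to its right have sign $>$ and all positions above it have sign $<$. This forces the sign $=$ at $(m+1,m+1)$. By induction, the sign at $(m,m')$ compares $m$ with $m'$, which proves (1).

*Proof of Proposition 5.* Suppose that $A_M\notin\mathsf{Lazy}_{\mathcal O}$. Take a point $s$ of some $P_n(\mathcal O)$, with a valuation, at which the antecedent of $A_M$ holds and its consequent fails. Some completion of $s$ satisfies $p^{12}_{\theta_0}$. Let $a_0\in D_1$ and $b_0\in D_2$ be its restrictions, and put $a_m=\sigma_1^m(a_0)$ and $b_m=\sigma_2^m(b_0)$. Lemma 2 gives a tiling with $\tau(0,0)=\theta_0$, and hence a non-halting run on some $1^e$. We show that $e$ is finite.

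By (F1) and Lemma 1, $q_i$ defines a Boolean function on $D_i\times D_4$. Let $C_m\subseteq B_4$ be the set of coordinates influencing $q_1(a_m,\cdot)$, and let $C'_m\subseteq B_4$ be the corresponding set for $q_2(b_m,\cdot)$. At the point $s_{m,m'}=s\cup a_m\cup b_{m'}$, the influence sets of $q_1$ and $q_2$ are exactly $C_m$ and $C'_{m'}$.

Let $m$ be an integer with $1\le m\le e$. By (1), $[\mathit{Mk}]$ holds at $s_{m,m}$, so (F2) gives $C_m=C'_m$. By Lemma 1, $\mathit{used}_4$ fails there, so (F3) gives $C_m\ne\emptyset$.

For $m\ne m'$, the antecedent of (F4) holds at $s_{m,m'}$. So Theorem 2 gives $C_m\cap C'_{m'}=\emptyset$. The sets $C_m$ with $1\le m\le e$ are therefore nonempty and pairwise disjoint. Hence $e\le|B_4|\le n$.

Conversely, suppose that $M$ does not halt on $1^e$, where $e\ge1$ is finite, and let $\tau$ be the corresponding tiling. Use Table 2 with $Z=\mathbb N$ and $r=1$. Add a fourth block of $e$ coordinates, with $h_4,\mathit{zero}_4,\mathit{one}_4$ interpreted as in that table. For $i=1,2$, let $q_i$ hold at a complete point iff $1\le m_i\le e$ and the $m_i$-th entry of block 4 is $1$.

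The register and grid formulas hold at the empty point as before. We check $\mathrm{Fin}$.

- (F1) holds because $q_i$ depends only on blocks $i$ and 4.
- (F2) holds because $\mathit{Mk}$ implies $m_1=m_2$.
- For (F3), suppose that $[\mathit{Mk}]$ holds at a point where block 4 is unused. Any completion has $1\le m_1\le e$. Setting the $m_1$-th entry of block 4 to $0$ or to $1$ gives both truth values of $q_1$. So $q_1$ is unsettled.
- For (F4), its antecedent fixes $m_1$ and $m_2$, with $m_1\ne m_2$. Then $q_i$ is influenced at most by the $m_i$-th coordinate of block 4, and Theorem 2 applies.

At the empty point, no register is used. Some completion has $m_1=m_2=0$, and so satisfies $p^{12}_{\theta_0}$. Hence $A_M$ fails on $P_{3+e}(\mathcal O)$. ∎

### F Proofs of the Complexity Results

We use the following known facts.

- **(K1)** The set of tile systems with a tiling is $\Pi^0_1$-complete [3].
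- **(K2)** The set of tile systems with a periodic tiling is $\Sigma^0_1$-complete. No decidable set contains all these systems and excludes all systems without a tiling [8]; see also [4, 11].
- **(K3)** The set of machines that halt on all inputs is $\Pi^0_2$-complete [21].
- **(K4)** Validity of first-order sentences with two variables and only relation symbols is decidable [17].

**Lemma 3 (First-order translation).** *From a modal formula $A$ and $n$, one can compute a relational first-order sentence with at most $n$ variables such that, for every infinite $\mathcal O$, the sentence is valid iff $A$ is valid on $P_n(\mathcal O)$.*

*Proof.* For each letter $p$ and $D\subseteq\{1,\dots,n\}$, take a relation symbol $R_{p,D}$ of arity $|D|$. Define translations $A^D$, commuting with Boolean connectives, by
$$p^D=R_{p,D}\big((x_i)_{i\in D}\big),\qquad(\Box A)^D=\bigwedge_{D'\supseteq D}\forall(x_i)_{i\in D'\setminus D}\ A^{D'}.$$
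Valuations on $P_n(\mathcal O)$ correspond to structures with domain $\mathcal O$. The formula $A$ holds at all points iff the structure satisfies $(\Box A)^\emptyset$.

If this sentence fails in some structure, it fails in a finite or countable one, by the Löwenheim–Skolem theorem. Pull the relations back along a surjection from $\mathcal O$. Since the sentence has no equality, it also fails in the resulting structure with domain $\mathcal O$. ∎

*Proof of Theorem 3.* If $\mathcal O$ is finite, each $P_n(\mathcal O)$ is finite. So $\mathsf{Lazy}_{\mathcal O}$ is $\Pi^0_1$ by Proposition 1. By Proposition 4, it contains $A_{\mathcal T}$ iff $\mathcal T$ has no periodic tiling. Hardness follows from (K2).

If $\mathcal O$ is infinite, validity on $P_n(\mathcal O)$ is recursively enumerable, uniformly in $n$, by Lemma 3. So $\mathsf{Lazy}_{\mathcal O}$ is $\Pi^0_2$. Hardness follows from Proposition 5 and (K3).

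The formulas $A_{\mathcal T}$ and $A_M$ are outcome formulas of modal depth five and six, respectively. Finally, a recursively axiomatizable logic is recursively enumerable, and no $\Pi^0_1$-hard set is. ∎

*Proof of Theorem 4.* For $n\le2$, apply Lemma 3 and (K4). For $n\ge3$, Lemma 3 gives membership in $\Sigma^0_1$. We have $\mathsf{Lazy}_{\mathcal O}\subseteq\mathsf{Lazy}^n_{\mathcal O}\subseteq\mathsf{Lazy}^3_{\mathcal O}$. So by Proposition 4, $A_{\mathcal T}\in\mathsf{Lazy}^n_{\mathcal O}$ iff $\mathcal T$ has no tiling. Hardness follows from (K1). ∎

*Proof of Proposition 3.* By Lemma 3, all infinite domains give the same logic. A surjection $\mathcal O'\to\mathcal O$ induces a bounded morphism from $P_n(\mathcal O')$ onto $P_n(\mathcal O)$. This gives all the inclusions.

For strictness, let $S=\bigvee_{i=0}^k[p_i]$, and consider
$$\Big([\text{exactly one of }p_0,\dots,p_k]\wedge\bigwedge_{i=0}^k\big([\neg p_i]\Rightarrow S\big)\Big)\Rightarrow S .$$
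Let $|\mathcal O|=k$, and suppose that the antecedent holds at a point where $S$ fails. Then some $p_j$ is unsettled there, and hence at an extension $\lambda$ with one free coordinate. So $S$ fails at $\lambda$. But $\lambda$ has only $k$ completions, so some $[\neg p_i]$ holds at $\lambda$, a contradiction. The formula is therefore in $\mathsf{Lazy}_k$. It fails on $P_1(\{0,\dots,k\})$ when $p_i$ holds exactly at the value $i$, so it is not in $\mathsf{Lazy}_{k+1}$.

The intersection of the logics $\mathsf{Lazy}_k$ is $\Pi^0_1$, so it differs from the $\Pi^0_2$-complete logic $\mathsf{Lazy}_\omega$.

Finally, let $\mathsf{Lazy}_\omega\subseteq X\subseteq\mathsf{Lazy}_2$. By Proposition 4, $A_{\mathcal T}\in X$ if $\mathcal T$ has no tiling, and $A_{\mathcal T}\notin X$ if $\mathcal T$ has a periodic tiling. So $X$ is undecidable by (K2). ∎

*Proof of Corollary 1.* By Theorem 3, it suffices to show that an outcome formula $A$ is valid under this reading iff $A\in\mathsf{Lazy}_{\mathcal O}$. If $A\in\mathsf{Lazy}_{\mathcal O}$, then it holds under every instance, including this one.

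Otherwise $A$ fails on some $P_n(\mathcal O)$ under some valuation. Take the deterministic world $w$ with $g(x_i)=0$ and $g(y_p)=f_p(x_1,\dots,x_n)$ for the letters $p$ of $A$. Here $f_p$ is the indicator function of the complete points satisfying $p$. Pulling the atoms $y_p=1$ back along $s\mapsto w\lfloor s\rfloor$ gives the original valuation at all complete points. Since $A$ is an outcome formula, it fails at some $w\lfloor s\rfloor$. ∎

*Proof of Corollary 2.* The upper bounds follow from Theorem 3 by the Gödel translation [5]. For the lower bounds, turn an outcome formula into an intuitionistic one by writing $\neg\neg\beta$ for $[\beta]$ and $\to$ for $\Rightarrow$.

Under a persistent valuation on $P_n(\mathcal O)$, $\neg\neg\beta$ holds at $s$ iff $\beta$ holds classically at all completions of $s$. So the two formulas hold at the same points. Every valuation on the complete points extends to a persistent one, by making all letters false elsewhere. Hence one formula is valid on $P_n(\mathcal O)$ iff the other is, and Theorem 3 applies. ∎
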